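# Sharp separation bounds for the Bose–Einstein Markov chain from a constant start

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Burnside process on words of length $n$ in $k$ letters generates Bose–Einstein configurations of $n$ balls in $k$ boxes. This paper determines its separation distance from stationarity when all balls start in one box. Put $m=\min(n,k)$ and $\lambda=(k-1)/(2k)$. For all $n,k\ge2$ and $\ell\ge1$, the distance after $\ell$ steps is within universal constant factors of $\min(1,m^2\lambda^\ell)$. As $m\to\infty$ there is a separation cutoff at $2\log_2m$ with a bounded window. Its profile is given by the Laplace transform of a stick-breaking martingale limit.

*MSC:* 60J10; 60C05

*Keywords:* Burnside process; Bose–Einstein; Separation distance; Cutoff; Dirichlet averages

## 1. Background

Let a finite group act on a finite set. The Burnside process of Jerrum and Goldberg [17,18] moves from a point $x$ by picking a uniform group element that fixes $x$, and then a uniform fixed point of that element. In equilibrium all orbits are equally likely. When the symmetric group permutes the coordinates of $[k]^n$, the orbits are the ways of putting $n$ unlabeled balls into $k$ boxes.

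Diaconis [10, Theorem 1] studied this example with all balls starting in one box. Write $K_0^\ell$ for the law after $\ell$ steps and $\pi$ for the stationary law. His result is
$$\|K_0^\ell-\pi\|_{TV}\le(1-c(k))^\ell\qquad\text{for all }n,\tag{1.1}$$
with $c(k)$ of order $1/k!$ for large $k$. The proof is by a Doeblin condition, so it gives more than (1.1): each state receives at least a fraction $1-(1-c(k))^\ell$ of its stationary probability. The present paper finds the best bound of this pointwise kind from the same start.

Later work has mostly concerned total variation. Aldous [2] gave the bound $n(1-1/k)^\ell$ from any start. For $k=2$, Diaconis and Zhong [13] diagonalized the orbit chain and showed that the left side of (1.1) lies between $4^{-\ell-1}$ and $4^{-\ell+1}$. Diaconis, Lin and Ram [12] diagonalized the binary chain on words. (Work of Zhong on a weighted chain with general $k$ is mentioned in [11]; we have not seen it.)

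The closest work for general $k$ is by Feng and Paguyo [14]. They identified the chain with Crane's Dirichlet cut-and-paste process [7], showed that its second eigenvalue is $\lambda=(k-1)/(2k)$, and proved the total variation bound
$$(k-1)\binom n2\lambda^\ell\tag{1.2}$$
from any start. Some dependence on $n$ is necessary there. For fixed $k$ the worst start has a cutoff at order $\log n$ [8], with a Gaussian profile found by Nestoridi and Sly for $k=2$ and by Feng and Paguyo in general; see [15].

For $k\ge3$, none of these bounds improves the $n$-free rate in (1.1), and none gives the sharp pointwise rate. Both are done below. The number of steps needed drops from order $k!$ to at most $2\log_2k+O(1)$.

## 2. Bose–Einstein statistics

Throughout, $n,k\ge2$ and
$$m=\min(n,k),\qquad\lambda=\frac{k-1}{2k},\qquad N=\binom{n+k-1}{k-1}.$$
A word $x\in[k]^n$ puts ball $i$ in box $x_i$. Its occupancy vector $y=(y_1,\dots,y_k)$ is one of the $N$ compositions of $n$ into $k$ nonnegative parts. One step of the chain is as follows.

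> Permute the balls within each box, uniformly and independently. Send each cycle of the resulting permutation to its own independent, uniformly chosen box. (2.1)

The stationary law is $\pi(x)=\prod_ay_a!/(k(k+1)\cdots(k+n-1))$, under which $y$ is uniform. Let $K_0^\ell$ be the law after $\ell$ steps from the word $(1,\dots,1)$. The *separation distance* is
$$s(\ell)=\max_{x\in[k]^n}\left(1-\frac{K_0^\ell(x)}{\pi(x)}\right).$$
It is the least $s$ with $K_0^\ell\ge(1-s)\pi$. Hence it is nonincreasing in $\ell$ and dominates total variation.

**Theorem 1.** *There is a universal constant $c>0$ such that, for the chain (2.1) started with all balls in one box and for all $n,k\ge2$ and $\ell\ge1$,*
$$c\,\min(1,m^2\lambda^\ell)\le s(\ell)\le\min(n-1,\,2k+1)^2\,\lambda^\ell.$$
*In particular, $\|K_0^\ell-\pi\|_{TV}\le(2k+1)^2\lambda^\ell$ for every $n$.*

For example, take $1000$ boxes and any number of balls. After $29$ steps every word has at least $99\%$ of its stationary probability.

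For large $m$ the constants can be replaced by a limit law. Uniform stick breaking divides a unit mass into pieces $U_1,(1-U_1)U_2,\dots$, with the $U_i$ independent and uniform on $[0,1]$. Break each piece again in the same way, independently, and continue. Let $W_t$ be $2^t$ times the sum of the squared masses after $t$ rounds. This is an additive martingale in the sense of Biggins [4]. Its limit $W$ is positive, has mean one, and satisfies
$$W\overset d=2U^2W'+(1-U)^2W'',\tag{2.2}$$
where $U$ is uniform, $W',W''$ are copies of $W$, and all three are independent (see the Appendix).

Let $y^*$ be a *balanced* composition, meaning that its parts differ by at most one. Put
$$\nu=\sum_a\binom{y_a^*}2,\qquad\gamma=\frac{k^2(n^2-k\nu)}{2(n+k)^2}.$$
Since $0\le k\nu\le n^2/2$, we have $m^2/16\le\gamma\le m^2/2$.

**Theorem 2.** *For the chain (2.1) started with all balls in one box, as $\min(n,k)\to\infty$,*
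$$\sup_{\ell\ge1}\Big|\,s(\ell)-\big(1-\mathbb E\,e^{-\gamma2^{-\ell}W}\big)\Big|\longrightarrow0.$$
*Thus $s(\ell)\to1$ if $\ell-2\log_2m\to-\infty$, and $s(\ell)\to0$ if $\ell-2\log_2m\to+\infty$.*

**Remarks.** No relation between $n$ and $k$ is assumed. For $n\le k$ we have $\gamma=\frac12(nk/(n+k))^2$, while $\gamma\sim k^2/4$ when $n/k\to\infty$.

Looking at two balls gives $\|K_0^\ell-\pi\|_{TV}\ge\frac{k-1}{k+1}\lambda^\ell$ (see the end of Section 3). So for each fixed $k$ the left side of (1.1) has exact order $\lambda^\ell$, uniformly in $n$. This extends the estimate of [13] from $k=2$ to all $k$. The dependence on $m$ is claimed to be sharp only for separation.

Both theorems concern the constant start. By contrast, (1.2) holds from every word, and the Doeblin condition of [10] concerns every starting orbit.

Section 3 derives an exact formula for $K_0^\ell/\pi$ and deduces the upper bound in Theorem 1. Section 4 proves Theorem 2, and Section 5 proves the lower bound in Theorem 1. The Appendix collects the standard facts used. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

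## 3. Proof of the upper bound

Let $D$ be a Dirichlet$(1/k,\dots,1/k)$ vector. Let $M_1,M_2,\dots$ be independent $k\times k$ matrices whose rows are independent copies of $D$.

Suppose a box holds $j$ balls. Under (2.1), a given assignment of these balls that sends $j_b$ of them to box $b$ has probability
$$\frac1{j!}\prod_b\ \sum_{g\in\mathfrak S_{j_b}}k^{-\mathrm{cycles}(g)}=\frac1{j!}\prod_b(1/k)_{j_b}=\mathbb E\prod_bD_b^{j_b},$$
where $(\cdot)_j$ is the rising factorial. So step $t$ can be carried out by moving the balls independently according to $M_t$. This is the representation of [14, Proposition 4.2]. Given the matrices, the positions at time $t$ are independent with common law
$$p_t=e_1M_1\cdots M_t.$$

Two consequences will be used. First, any $n'\le n$ of the balls follow the chain with $n'$ balls. The same consistency holds for $\pi$, so $s(\ell)$ is nondecreasing in $n$. Second, $K_0^\ell(x)/\pi(x)$ depends only on the occupancy vector $y$ of $x$. It equals
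$$R_\ell(y)=N\,\mathbb P(\text{the occupancy vector at time }\ell\text{ is }y).$$

The argument works with the column vectors
$$V_0=e_1,\qquad V_{t+1}=M_{t+1}V_t.$$
Given $V_t$, the coordinates of $V_{t+1}$ are independent copies of $D\cdot V_t$. Let $\Gamma,\Gamma_1,\dots,\Gamma_k$ be standard exponential variables, independent of each other and of the matrices.

The next lemma is a version, for this chain, of the hidden temperature representation of the Kipnis–Marchioro–Presutti model. That idea is due to De Masi, Ferrari and Gabrielli [9] and was extended by Giardinà, Redig and van Tol [16]. The gamma array in the proof is the classical tool for Dirichlet matrices [5].

**Lemma 1.** *For every $t\ge0$, the vector $(\Gamma_aV_t(a))_{a\in[k]}$ has the same law as $\Gamma p_t$.*

**Proof.** This is clear for $t=0$. Assume it for $t$ and write $M=M_{t+1}$. Then $\Gamma p_{t+1}$ has the law of the vector with coordinates $\sum_aV_t(a)G_{ab}$, $b\in[k]$, where $G_{ab}=\Gamma_aM_{ab}$.

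The $G_{ab}$ are independent Gamma$(1/k)$ variables, independent of $V_t$. Put $\Gamma_b'=\sum_aG_{ab}$ and $M'_{ba}=G_{ab}/\Gamma_b'$. The law of the array is invariant under transposition, so $((\Gamma'_b),M')$ has the same law as $((\Gamma_b),M)$. Finally, $\sum_aV_t(a)G_{ab}=\Gamma_b'\,(M'V_t)(b)$. □

Write
$$A_t=\frac1k\sum_aV_t(a),\qquad\xi_t(a)=V_t(a)-A_t,\qquad S_t=\sum_a\xi_t(a)^2.$$
Given $V_t$, let $Y_a=V_{t+1}(a)-A_t$ and let $\bar Y$ be the average of the $Y_a$. These are independent copies of $Y=D\cdot\xi_t$, and
$$A_{t+1}=A_t+\bar Y,\qquad\xi_{t+1}(a)=Y_a-\bar Y.\tag{3.1}$$
By (A.3), $Y$ has mean zero and variance $S_t/(2k)$. So $A_t$ and $\lambda^{-t}S_t$ are martingales, and $S_0=2\lambda$.

By Lemma 1, $\sum_a\Gamma_aV_t(a)$ is standard exponential. Its second moment, $2$, equals $k(k+1)\mathbb EA_t^2+\mathbb ES_t$. Its third moment, $6$, is at least $\mathbb E(kA_t)^3$ by Jensen's inequality. Therefore
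$$\mathbb ES_t=2\lambda^{t+1},\qquad\mathbb EA_t^2=\frac{2(1-\lambda^{t+1})}{k(k+1)},\qquad\mathbb EA_t^3\le\frac6{k^3}.\tag{3.2}$$

We now give the exact formula. For $z\in[0,\infty)^k$ put $g_j(z)=\mathbb E(D\cdot z)^j$. For a nonzero $v\in[0,\infty)^k$ with average $A$, and for $0<\sigma<1$, put
$$\epsilon_b=\frac{v_b}A-1,\qquad\zeta_b=\frac{(1-\sigma)\epsilon_b}{1+\sigma\epsilon_b},\qquad\Phi_y(v,\sigma)=\prod_b\frac1{1+\sigma\epsilon_b}\ \prod_ag_{y_a}(1+\zeta).$$
Here $\sum_b\epsilon_b=0$, $\epsilon_b\ge-1$ and $\zeta_b\ge-1$. For $0\le r<n$, let $\sigma_r$ be a Beta$(n-r,k+r)$ variable independent of everything else.

**Lemma 2.** *For $t\ge0$, every composition $y$, and every integer $0\le r<n$,*
$$R_{t+1}(y)=N\,\mathbb E\prod_ag_{y_a}(V_t),\tag{3.3}$$
$$R_{t+1}(y)=\binom{k+r-1}r\,\mathbb E\big[A_t^r\,\Phi_y(V_t,\sigma_r)\big].\tag{3.4}$$

**Proof.** Fix $w>0$ and run the chain with a Poisson$(w\Gamma)$ number of balls. This number equals $n$ with probability $w^n/(1+w)^{n+1}$. At time $t+1$ the box counts are conditionally independent Poisson variables with means $w\Gamma p_{t+1}(a)$. By Lemma 1 we may replace these means by $w\Gamma_aV_{t+1}(a)$.

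Given $V_t=v$, the counts are then independent and identically distributed. Put $z_b=wv_b/(1+wv_b)$. By (A.1), their common generating function is
$$\mathbb E\,\frac1{1+w(1-u)D\cdot v}=\prod_b\big(1+w(1-u)v_b\big)^{-1/k}=\prod_b(1-z_b)^{1/k}\sum_{j\ge0}g_j(z)u^j.\tag{3.5}$$
So the conditional probability that the counts equal $y$ is
$$F_y(v,w)=\prod_b(1-z_b)\prod_ag_{y_a}(z),$$
and
$$\frac{w^n}{(1+w)^{n+1}}\,\frac{R_{t+1}(y)}N=\mathbb E\,F_y(V_t,w).\tag{3.6}$$
Dividing by $w^n$ and letting $w\to0$ gives (3.3).

For (3.4), substitute $\sigma=wA/(1+wA)$. Then $1+wv_b=(1+\sigma\epsilon_b)/(1-\sigma)$ and $z_b=\sigma(1+\zeta_b)$. Hence
$$F_y(v,w)\,\frac{dw}{w^{1+r}}=A^r\,\Phi_y(v,\sigma)\,\sigma^{n-r-1}(1-\sigma)^{k+r-1}\,d\sigma.\tag{3.7}$$
Integrate (3.6) against $w^{-1-r}\,dw$ and use
$$N\,\frac{B(n-r,k+r)}{B(n-r,1+r)}=\binom{k+r-1}r.\qquad\square$$

Moment sequences are log-convex. So moving a ball from box $a$ to box $b$ does not increase $\prod_ag_{y_a}$ when $y_a\ge y_b+2$. It follows that, for all $y$,
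$$F_{y^*}\le F_y,\qquad\text{and so}\qquad s(\ell)=1-R_\ell(y^*).\tag{3.8}$$

**Proof of the upper bound in Theorem 1.** For $n=2$, (3.2) and (3.3) give $R_\ell(y^*)=N\,\mathbb EA_{\ell-1}^2=1-\lambda^\ell$. Thus
$$s(\ell)=\lambda^\ell\qquad(n=2).\tag{3.9}$$

Let $n\ge3$. Write $\bar\zeta$ for the average of the $\zeta_b$, and put $Q=\sum_b\epsilon_b^2$. Since $\sum_b\epsilon_b=0$, we have $\prod_b(1+\sigma\epsilon_b)\le1$ and
$$\bar\zeta=-\frac{\sigma(1-\sigma)}k\sum_b\frac{\epsilon_b^2}{1+\sigma\epsilon_b}.\tag{3.10}$$
Jensen's inequality gives $g_j(1+\zeta)\ge(1+\bar\zeta)^j$. Hence
$$\Phi_y\ge(1+\bar\zeta)^n\ge1+n\bar\zeta.$$
We bound the denominators in (3.10) in two ways.

First, $1+\sigma\epsilon_b\ge1-\sigma$ and $\mathbb E\sigma_2=(n-2)/(n+k)$. This gives
$$\mathbb E\,\Phi_y(v,\sigma_2)\ge1-\frac{n(n-2)}{k(n+k)}\,Q.$$

Second, if $Q\le1/4$ then $1+\sigma\epsilon_b\ge1/2$, and
$$\mathbb E\,\Phi_y(v,\sigma_2)\ge1-\frac{2n}k\cdot\frac{(n-2)(k+2)}{(n+k)(n+k+1)}\,Q\ge1-4Q.$$
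The bound $1-4Q$ also holds when $Q>1/4$, because $\Phi_y\ge0$.

Let $\beta$ be the smaller of $n(n-2)/(k(n+k))$ and $4$. For $v=V_t$ we have $A_t^2Q=S_t$. Now (3.4) with $r=2$ and (3.2) give
$$R_\ell(y)\ge\frac{k(k+1)}2\big(\mathbb EA_{\ell-1}^2-\beta\,\mathbb ES_{\ell-1}\big)=1-\big(1+\beta k(k+1)\big)\lambda^\ell.$$
Finally, $1+\beta k(k+1)$ is at most both $(n-1)^2$ and $(2k+1)^2$. □

**Remarks.**

1. Under $\pi$, two given balls lie in different boxes with probability $(k-1)/(k+1)$. By (3.9), at time $\ell$ this probability is smaller by the factor $1-\lambda^\ell$. This gives the total variation lower bound quoted in Section 2.

2. There is no comparable upper bound on $K_0^\ell/\pi$. A uniform permutation is an $n$-cycle with probability $1/n$, so $R_\ell(n,0,\dots,0)\ge N(kn)^{-\ell}$. For $k=n$ this is at least $2^{n-1}n^{-2\ell}$, which stays large for order $n/\log n$ steps.

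## 4. Proof of Theorem 2

We use (3.4) with $r=0$. The first lemma describes $V_t$, and the second evaluates $\Phi_{y^*}$ at vectors of that kind. Put $T_t=\sum_a|\xi_t(a)|^3$.

**Lemma 3.** *Let $k\to\infty$ and $t\to\infty$ with $t=O(\log k)$. Then $2^{3t/2}\,\mathbb ET_t\to0$ and*
$$(kA_t,\ 2^{t+1}S_t)\Rightarrow(\Gamma,\ \Gamma^2W),$$
*where $\Gamma$ and $W$ are independent.*

**Proof.** *Step 1: moments.* Put
$$Z_i=\lambda^{-i}S_i,\qquad a_i=\lambda^{-3i/2}\,\mathbb ET_i,\qquad b_i=\mathbb EZ_i^{3/2}.$$
Condition on $V_i$ and use the notation of (3.1). By (A.6), $\|Y_1-\bar Y\|_3\le(1+Ck^{-1/2})\|Y\|_3$. Together with (A.4) this gives
$$\mathbb E(T_{i+1}\mid V_i)\le(1+Ck^{-1/2})\Big(\tfrac13T_i+\tfrac12k^{-1/2}S_i^{3/2}\Big).$$
Let $\kappa=0.95$, which exceeds $2^{3/2}/3$. Since $\lambda\to1/2$, for large $k$ we get
$$a_{i+1}\le\kappa a_i+Ck^{-1/2}b_i.\tag{4.1}$$

Still conditionally on $V_i$,
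$$S_{i+1}-\lambda S_i=\sum_a(Y_a^2-\mathbb EY^2)-(k\bar Y^2-\mathbb EY^2).$$
By (A.5) and (A.6), the absolute moment of order $3/2$ of the right side is at most $Ck\,\mathbb E|Y|^3$. Also $k\,\mathbb E|Y|^3\le T_i$ by Jensen's inequality. Applying (A.5) to the martingale $Z$ gives
$$\mathbb E|Z_j-Z_h|^{3/2}\le C\sum_{h\le i<j}a_i\qquad(h\le j).\tag{4.2}$$

Let $\Sigma=\sum_{i\le t}a_i$. Since $Z_0\le1$, (4.2) gives $b_i\le C(1+\Sigma)$ for $i\le t$. Summing (4.1) and using $a_0\le1$,
$$\Sigma\le1+\kappa\Sigma+Ctk^{-1/2}(1+\Sigma).$$
As $tk^{-1/2}\to0$, both $\Sigma$ and the $b_i$ are bounded. Returning to (4.1) and (4.2), for $h\le t$ we obtain
$$2^{3h/2}\,\mathbb ET_h\le a_h\le\kappa^h+Ck^{-1/2},\qquad\mathbb E|Z_t-Z_h|^{3/2}\le C(\kappa^h+tk^{-1/2}).\tag{4.3}$$
Taking $h=t$ proves the first assertion.

*Step 2: a fixed time $h$.* The $j$th moment of $\sum_ap_h(a)^2$ is the probability that each of $j$ given disjoint pairs of balls shares a box at time $h$. Follow these $2j$ balls. The chance that two different cycles are sent to the same box during the first $h$ steps is at most $h\binom{2j}2/k$. Unless that happens, each step replaces every block of the partition into boxes by the cycles of an independent uniform permutation.

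The cycles of a uniform permutation have the law of the partition obtained by dropping the balls independently on the pieces of a uniformly broken stick [21, Chapter 3]. So the moments of $\sum_ap_h(a)^2$ converge to those of $2^{-h}W_h$. These variables lie in $[0,1]$, so they converge in law. By Lemma 1, as $k\to\infty$,
$$\Big(\sum_a\Gamma_aV_h(a),\ 2^h\sum_a\Gamma_a^2V_h(a)^2\Big)\overset d=\Big(\Gamma,\ \Gamma^2\,2^h\sum_ap_h(a)^2\Big)\Rightarrow(\Gamma,\Gamma^2W_h).\tag{4.4}$$

*Step 3: comparison.* Since $W_h\to W$, it suffices to show that the left side of (4.4) differs from $(kA_t,2^{t+1}S_t)$ by an amount that tends to zero in probability when first $k\to\infty$ and then $h\to\infty$.

For the first coordinate, (3.2) and the martingale property give
$$\mathbb E\Big(\sum_a\Gamma_aV_h(a)-kA_h\Big)^2=\mathbb E(S_h+kA_h^2)\le2^{-h}+\frac2k,\qquad\mathbb E(kA_t-kA_h)^2\le2^{-h}.$$

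For the second coordinate, (A.5), (3.2) and (4.3) give
$$\mathbb E\Big|2^h\sum_a(\Gamma_a^2-2)V_h(a)^2\Big|^{3/2}\le C\,2^{3h/2}\,\mathbb E(T_h+kA_h^3)\le C\big(\kappa^h+k^{-1/2}+2^{3h/2}k^{-2}\big).$$
Next, $2^{h+1}\sum_aV_h(a)^2-2^{h+1}S_h=2^{h+1}kA_h^2$ is nonnegative with mean at most $2^{h+2}/k$. Finally, $2^iS_i=(1-1/k)^iZ_i$, where $(1-1/k)^t\to1$ and $\mathbb EZ_i\le1$. So the second bound in (4.3) controls $2^tS_t-2^hS_h$. □

Put $\rho=n/(n+k)$, so that $m/2\le k\rho\le m$. For a vector $v$ as in Section 3, define
$$X=\rho^2\sum_b\epsilon_b^2,\qquad\delta=\rho\max_b|\epsilon_b|,\qquad\operatorname{var}\zeta=\frac1k\sum_b(\zeta_b-\bar\zeta)^2.$$
Let $I$ be the set of $\sigma\in(0,1)$ with
$$\Big|\frac kn\cdot\frac\sigma{1-\sigma}-1\Big|\le m^{-1/4}.$$

**Lemma 4.** *For every $v$ we have $\mathbb E\,\Phi_{y^*}(v,\sigma_0)\le1$. Along any sequence of triples $(n,k,v)$ with $m\to\infty$, $X$ bounded and $\delta\to0$, the following hold.*

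*(a) Uniformly for $\sigma\in I$, we have $\bar\zeta\to0$, $\ \frac{n^2}k\operatorname{var}\zeta=X+o(1)$, and*
$$\Phi_{y^*}(v,\sigma)=\exp\Big(-\frac12\Big(1-\frac{k\nu}{n^2}\Big)X\Big)+o(1).$$

*(b) $\mathbb P(\sigma_0\notin I)\to0$ and $\mathbb E[\Phi_{y^*}(v,\sigma_0);\,\sigma_0\notin I]\to0$.*

**Proof.** (a) On $I$ we have $\sigma\sim\rho$, $\ 1-\sigma\sim1-\rho=k\rho/n$, and $\sigma\max_b|\epsilon_b|\to0$. Using $\sum_b\epsilon_b=0$ and (3.10),
$$-\sum_b\log(1+\sigma\epsilon_b)=\frac X2+o(1),\qquad n\bar\zeta=-X+o(1),\qquad\frac{n^2}{k^2}\sum_b\zeta_b^2=X+o(1).$$
Since $\bar\zeta=O(1/n)$, the assertion about $\operatorname{var}\zeta$ follows, and $(1+\bar\zeta)^n=e^{-X}+o(1)$.

If $n\le k$, the parts of $y^*$ are $0$ or $1$. Then $\nu=0$ and $\prod_ag_{y_a^*}(1+\zeta)=(1+\bar\zeta)^n$, which proves (a).

If $n>k$, write
$$g_j(1+\zeta)=(1+\bar\zeta)^j\,\mathbb E(1+\eta)^j,\qquad\eta=\frac{D\cdot\zeta-\bar\zeta}{1+\bar\zeta}.$$
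Here $|\eta|=O(k\delta/n)$, and each part $j$ of $y^*$ is at most $2n/k$. Thus $j|\eta|\to0$ uniformly. By (A.3), $\mathbb E\eta=0$ and $\mathbb E\eta^2=k(X+o(1))/(2n^2)$. Taylor's theorem gives
$$\mathbb E(1+\eta)^j=1+(1+o(1))\binom j2\mathbb E\eta^2,$$
and the last term is $O(1/k)$. The product of these factors over the parts of $y^*$ is $\exp(k\nu X/(2n^2)+o(1))$. This proves (a).

(b) Let $L=\sum_b\Gamma_bv_b$. The $k$th power of (3.5) is the generating function of a Poisson variable with random mean $wL$. By (3.8),
$$N\,F_{y^*}(v,w)\le\sum_yF_y(v,w)=\mathbb E\,\frac{e^{-wL}(wL)^n}{n!}.$$
Now use (3.7) with $r=0$ and the identity $N\,B(n,k)=1/n$. They show that the measure $\Phi_{y^*}(v,\sigma)\,\mathbb P(\sigma_0\in d\sigma)$, written in the variable $w$, is at most the law of $G/L$. Here $G$ is an independent Gamma$(n)$ variable. In particular, the total mass is at most one.

At $w=G/L$,
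$$\frac kn\cdot\frac\sigma{1-\sigma}=\frac{G/n}{L/(kA)}.$$
The numerator and denominator both have mean one. Their variances are $1/n$ and $1/k+X/(k\rho)^2$, and both are $O(1/m)$. Chebyshev's inequality gives the second assertion of (b). The first assertion is the special case of constant $v$, for which $\Phi_{y^*}=1$. □

**Proof of Theorem 2.** By passing to subsequences, it suffices to treat sequences $(n,k,\ell)$ of three kinds.

Suppose first that $\gamma2^{-\ell}$ stays bounded away from $0$ and $\infty$. Then $t=\ell-1=2\log_2m+O(1)$, so Lemma 3 applies. For $v=V_t$,
$$X=(k\rho)^2\,2^{-t-1}\cdot\frac{2^{t+1}S_t}{(kA_t)^2},\qquad\delta\le\frac{C\,2^{t/2}\,T_t^{1/3}}{kA_t}.\tag{4.5}$$
The fraction in the first expression converges in law to $W$. So $X$ is tight, and $\delta\to0$ in probability.

Lemma 4 holds along every admissible sequence. Its errors are therefore uniformly small over vectors with $X$ below a fixed bound and $\delta$ below a null sequence. Moreover, $\mathbb E(\Phi_{y^*}(V_t,\sigma_0)\mid V_t)\le1$. By (3.4), (3.8) and bounded convergence,
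$$1-s(\ell)=\mathbb E\exp\Big(-\frac12\Big(1-\frac{k\nu}{n^2}\Big)X\Big)+o(1)=\mathbb E\,e^{-\gamma2^{-\ell}W}+o(1).$$
The last step uses $\gamma=\frac12(k\rho)^2(1-k\nu/n^2)$.

If $\gamma2^{-\ell}\to0$, then $s(\ell)\to0$ by the upper bound in Theorem 1, and $\mathbb Ee^{-\gamma2^{-\ell}W}\to1$.

If $\gamma2^{-\ell}\to\infty$, fix $B>0$ and choose $\ell'$ with $B\le\gamma2^{-\ell'}<2B$. Eventually $\ell'\ge\ell$, so
$$s(\ell)\ge s(\ell')\ge1-\mathbb Ee^{-BW}-o(1).$$
Since $W>0$ almost surely, letting $B\to\infty$ gives $s(\ell)\to1$. Also $\mathbb Ee^{-\gamma2^{-\ell}W}\to0$. □

**Remarks.**

1. By [1] there is a strong stationary time $\tau$ with $\mathbb P(\tau>\ell)=s(\ell)$. Theorem 2 says that its distribution function is uniformly close to that of $\lceil\log_2(\gamma W/\Gamma)\rceil$.

2. For fixed $n$ and $k\to\infty$, $1-s(\ell)$ tends to the chance that $\ell$ rounds of stick breaking put $n$ random points in different pieces. The first such round is the height of a fragmentation tree. Joseph [19] found the growth rate of these heights, and Ma [20] studies their limit laws for continuous-time fragmentations. Theorem 2 shows that the same martingale limit $W$ governs the chain even when $n$ is much larger than $k$ and boxes are constantly shared.

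## 5. Lower bounds

It remains to prove the lower bound in Theorem 1. Since $s(\ell)$ is nondecreasing in $n$, we may replace $n$ by $m$ and assume $n\le k$. By (3.9), $s(\ell)\ge\lambda^\ell$, which settles any bounded range of $n$. So we may also assume that $n$ exceeds a large universal constant. Put
$$J_t=N\,\mathbb E\big[A_t^{n-2}S_t\big].$$

**Proposition.** *Let $2\le n\le k$.*

*(a) For $t\ge0$, $\ s(t+1)\ge n^2J_t/(16k^2)$.*

*(b) For $t,j\ge0$, $\ J_{t+j}\ge e^{-2}\lambda^jJ_t$.*

*(c) Let $t_0$ be the integer with $1\le n^22^{-t_0}<2$. If $n$ exceeds a universal constant, then $n^2J_{t_0}/k^2\ge c$.*

**Proof.** (a) At $v=V_t$ we have $g_1=A_t$ and $g_2=A_t^2+S_t/(2k)$. Log-convexity gives $g_j\ge g_2g_1^{j-2}$ for $j\ge2$. Let $d(y)$ count the parts of $y$ that are at least $2$. Then
$$\prod_ag_{y_a}(V_t)\ge A_t^n+\frac{d(y)}{2k}\,A_t^{n-2}S_t,$$
with equality for $y^*$. By (3.3),
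$$R_{t+1}(y)\ge R_{t+1}(y^*)+\frac{d(y)}{2k}\,J_t.$$
Average over all compositions. The average of $R_{t+1}$ is $1$, and the average of $d$ is
$$\frac{kn(n-1)}{(n+k-1)(n+k-2)}\ge\frac{n^2}{8k}.$$
Now (a) follows from (3.8).

(b) Put $H_t=\sum_a\xi_t(a)^3$. Condition on $V_t$ and use (3.1). Expanding, and using that the $Y_a$ are independent and centered,
$$\mathbb E\sum_a(Y_a-\bar Y)^3=\frac{(k-1)(k-2)}k\,\mathbb EY^3,\qquad\mathbb E\Big[\bar Y\sum_a(Y_a-\bar Y)^2\Big]=\frac{k-1}k\,\mathbb EY^3.$$
By (A.3), $\mathbb EY^3=H_t/(3k)$. With $\mu=(k-1)(k-2)/(3k^2)$, this gives
$$\mathbb E(H_{t+1}\mid V_t)=\mu H_t,\qquad\mathbb E(A_{t+1}S_{t+1}\mid V_t)=\lambda A_tS_t+\frac{k-1}{3k^2}H_t.$$
Since $\lambda-\mu=(k-1)(k+4)/(6k^2)$, iteration yields
$$\mathbb E(A_{t+j}S_{t+j}\mid V_t)=\lambda^jA_tS_t+\frac2{k+4}(\lambda^j-\mu^j)H_t\ge\frac{k+2}{k+4}\,\lambda^jA_tS_t.$$
The inequality uses $0\le\mu\le\lambda$ and $H_t\ge-A_tS_t$. The latter holds because $\xi_t(a)\ge-A_t$.

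When $S_t>0$, the ratio $S_{t+j}/(\lambda^jS_t)$ is a conditional probability density. Jensen's inequality under this density gives
$$\mathbb E\big(A_{t+j}^{n-2}S_{t+j}\mid V_t\big)\ge\Big(\frac{k+2}{k+4}\Big)^{n-2}\lambda^jA_t^{n-2}S_t\ge e^{-2}\lambda^jA_t^{n-2}S_t,$$
since $n\le k$. When $S_t=0$ this is trivial. Taking expectations proves (b).

(c) Let $y'$ be a composition with one part equal to $2$ and all other parts at most $1$. By (3.3), $J_t=2k\,(R_{t+1}(y')-R_{t+1}(y^*))$. Evaluating the same difference by (3.4) with $r=0$ gives
$$\frac{n^2}{k^2}J_t=\mathbb E\left[\Phi_{y^*}(V_t,\sigma_0)\,\frac{(n^2/k)\operatorname{var}\zeta}{(1+\bar\zeta)^2}\right].$$

Take $t=t_0$ and any sequence with $n\to\infty$ and $k\ge n$. Pass to a subsequence along which $(k\rho)^22^{-t_0-1}$ converges to some $\theta\in[1/8,1]$. By Lemma 3 and (4.5), $X\Rightarrow\theta W$ and $\delta\to0$ in probability. By Lemma 4, the nonnegative integrand above converges in law to $\theta We^{-\theta W/2}$. Fatou's lemma shows that the lower limit of $n^2J_{t_0}/k^2$ is at least $\frac18\mathbb E[We^{-W/2}]$. This is a positive universal constant, and the sequence was arbitrary. □

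**Proof of the lower bound in Theorem 1.** For $\ell>t_0$, the three parts of the Proposition give
$$s(\ell)\ge c\,\lambda^{\ell-1-t_0}\ge c\,2^{t_0+1}\lambda^\ell\ge c\,n^2\lambda^\ell.$$
The first of these inequalities also gives $s(t_0+1)\ge c$. Hence $s(\ell)\ge c$ for $\ell\le t_0$. □

## Appendix. Pointers to Dirichlet averages and stick breaking

Let $D$ be Dirichlet$(1/k,\dots,1/k)$. For $v\in(-\infty,1)^k$,
$$\mathbb E\,(1-D\cdot v)^{-1}=\prod_b(1-v_b)^{-1/k}.\tag{A.1}$$
This is the Cifarelli–Regazzini identity [6]. For small $v$ it follows by expanding both sides and using the Dirichlet moments. Both sides are analytic, which gives the general case.

Sethuraman's construction [22] gives
$$D\overset d=Ue_J+(1-U)D',\tag{A.2}$$
where $U$ is uniform on $[0,1]$, $J$ is uniform on $[k]$, $D'$ is a copy of $D$, and all three are independent.

Suppose $\sum_b\xi_b=0$ and put $Y=D\cdot\xi$. Then $Y\overset d=U\xi_J+(1-U)Y'$, with $Y'$ an independent copy of $Y$. Comparing moments,
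$$\mathbb EY=0,\qquad\mathbb EY^2=\frac1{2k}\sum_b\xi_b^2,\qquad\mathbb EY^3=\frac1{3k}\sum_b\xi_b^3.\tag{A.3}$$
Write $\omega^2=\mathbb E\xi_J^2$, so that $\mathbb E|\xi_J|\le\omega$ and $\mathbb E|Y|\le\omega/\sqrt2$. Expanding $(U|\xi_J|+(1-U)|Y'|)^3$ gives
$$\mathbb E|Y|^3\le\tfrac14\mathbb E|\xi_J|^3+\tfrac14\mathbb E|Y|^3+\tfrac14\big(2^{-1/2}+2^{-1}\big)\omega^3.$$
Hence
$$\mathbb E|Y|^3\le\frac1{3k}\sum_b|\xi_b|^3+\frac12\Big(\frac1k\sum_b\xi_b^2\Big)^{3/2}.\tag{A.4}$$

Two classical moment inequalities were used. For martingale differences $d_i$, von Bahr and Esseen [3] proved
$$\mathbb E\Big|\sum_id_i\Big|^{3/2}\le2\sum_i\mathbb E|d_i|^{3/2}.\tag{A.5}$$
For the average $\bar Y$ of $k$ independent copies of a centered variable $Y$, the Marcinkiewicz–Zygmund inequality gives
$$\mathbb E|\bar Y|^3\le Ck^{-3/2}\,\mathbb E|Y|^3.\tag{A.6}$$

Finally, consider $W$. After one round of stick breaking, the expected sum of the $\alpha$th powers of the masses is $1/\alpha$. So $W_t$ is a martingale with mean one. Since $|W_1-1|\le1$, applying (A.5) conditionally on round $t$ gives
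$$\mathbb E|W_{t+1}-W_t|^{3/2}\le2\,(2^{3/2}/3)^t.$$
Thus $W_t$ converges almost surely and in $L^{3/2}$, and $\mathbb EW=1$.

Separating the descendants of the first piece from the rest gives $W_t\overset d=2U^2W'_{t-1}+(1-U)^2W''_t$. Letting $t\to\infty$ proves (2.2). That equation implies $\mathbb P(W=0)=\mathbb P(W=0)^2$. Since $\mathbb EW=1$, it follows that $W>0$ almost surely.

## References

[1] D. Aldous, P. Diaconis, Strong uniform times and finite random walks, Adv. in Appl. Math. 8 (1987) 69–97.

[2] D. Aldous, J. Fill, Reversible Markov Chains and Random Walks on Graphs, unfinished monograph, 2002, Section 12.1.6.

[3] B. von Bahr, C.-G. Esseen, Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$, Ann. Math. Statist. 36 (1965) 299–303.

[4] J.D. Biggins, Martingale convergence in the branching random walk, J. Appl. Probab. 14 (1977) 25–37.

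[5] J.-F. Chamayou, G. Letac, A transient random walk on stochastic matrices with Dirichlet distributions, Ann. Probab. 22 (1994) 424–430.

[6] D.M. Cifarelli, E. Regazzini, Distribution functions of means of a Dirichlet process, Ann. Statist. 18 (1990) 429–442.

[7] H. Crane, The cut-and-paste process, Ann. Probab. 42 (2014) 1952–1979.

[8] H. Crane, S.P. Lalley, Convergence rates of Markov chains on spaces of partitions, arXiv:1209.4918.

[9] A. De Masi, P.A. Ferrari, D. Gabrielli, Hidden temperature in the KMP model, arXiv:2310.01672.

[10] P. Diaconis, Analysis of a Bose–Einstein Markov chain, Ann. Inst. H. Poincaré Probab. Statist. 41 (2005) 409–418.

[11] P. Diaconis, M. Howes, Random sampling of contingency tables and partitions: two practical examples of the Burnside process, arXiv:2503.02818.

[12] P. Diaconis, A. Lin, A. Ram, A curiously slowly mixing Markov chain, arXiv:2511.01245.

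[13] P. Diaconis, C. Zhong, Hahn polynomials and the Burnside process, Ramanujan J. 61 (2023) 567–595.

[14] I.Z. Feng, J.E. Paguyo, Analysis of a twisted Bose–Einstein Markov chain with applications to sampling Catalan structures, arXiv:2605.16244.

[15] I.Z. Feng, J.E. Paguyo, Gaussian limit profiles for cut-and-paste processes, arXiv:2612.17338.

[16] C. Giardinà, F. Redig, B. van Tol, Intertwining and propagation of mixtures for generalized KMP models and harmonic models, arXiv:2406.01160.

[17] L. Goldberg, M. Jerrum, The "Burnside process" converges slowly, Combin. Probab. Comput. 11 (2002) 21–34.

[18] M. Jerrum, Uniform sampling modulo a group of symmetries using Markov chain simulation, in: DIMACS Series Discrete Math., vol. 10, 1993, pp. 37–47.

[19] A. Joseph, A phase transition for the heights of a fragmentation tree, arXiv:0905.3545.

[20] H. Ma, Extremal separation times and clade-count dynamics in fragmentation trees: a freezing transition, arXiv:2609.14325.

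[21] J. Pitman, Combinatorial Stochastic Processes, Lecture Notes in Math., vol. 1875, Springer, Berlin, 2006.

[22] J. Sethuraman, A constructive definition of Dirichlet priors, Statist. Sinica 4 (1994) 639–650.
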